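\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ang}[1]{\left\langle #1 \right\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On the Undecidability of Finite Convergence of\\ Alternating Projections Between Convex Sets}
\author{Claude}
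\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that finite convergence of the alternating projections method is undecidable for two non-intersecting convex sets. This holds even when each set is an intersection of finitely many ellipsoids with rational data, in a fixed (large) dimension. For a given rational starting point, the question is equivalent to the halting problem. Finite convergence from every starting point is $\Pi^1_1$-complete, and for real data it is not a Borel property of the coefficients. Hence no transversality or error bound condition that can be written as a first-order formula over the reals characterizes it. In the special case where one set is a polyhedron and the pair of nearest points is unique, we give an error bound that is necessary and sufficient for finite convergence from every starting point.
\end{abstract}

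\section{Introduction}\label{intro}

Let $A$ and $B$ be nonempty closed convex subsets of a Euclidean space whose distance $d(A,B)$ is attained, and let $P_A$ and $P_B$ be the projections onto them. From a point $z_0\in A$, the method of \emph{alternating projections} generates
\[
z_{2k+1}=P_B(z_{2k}),\qquad z_{2k+2}=P_A(z_{2k+1}),\qquad k\ge 0.
\]
The method \emph{converges finitely} if $\norm{z_{k+1}-z_k}=d(A,B)$ for some $k$. The least such $k$ is the \emph{number of steps}.

In the \emph{consistent case} $A\cap B\ne\emptyset$, the iterates tend to a common point \cite{Bre65}, and they do so linearly under regularity assumptions \cite{BauBor93,DruIofLew15}. Finite convergence is fully understood here. Luke, Teboulle and Thao \cite{LTT} showed that either $z_2\in A\cap B$ or no iterate lies in $A\cap B$.

In the \emph{inconsistent case}, the even and odd iterates tend to a pair of nearest points \cite{CheGol59,BauBor94}, and finite convergence is much more common. Behling, Bello-Cruz and Santos \cite{BBS} derived it from an error bound. Bui, Loxton and Moeini \cite{BLM} derived it, also for nonconvex sets, from extensions of intrinsic transversality, and they estimated the number of steps; see also \cite{BuiKru}. These conditions on the sets are sufficient ones. (There is also a necessary and sufficient condition in \cite{BBS}, but it is imposed on the iterates themselves.) Two questions remain. Which condition on $A$ and $B$ is \emph{equivalent} to finite convergence? And when convergence is finite, can the number of steps be bounded in terms of the data?

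We show that both questions have negative answers, already when $A$ and $B$ are finite intersections of ellipsoids.
\begin{enumerate}
\item[(1)] There is one such pair, with rational data, for which finite convergence from a given rational point is equivalent to the halting problem (Theorem~\ref{one}).
\item[(2)] Let the data depend affinely, with rational coefficients, on a parameter $\al\in[0,1]$. The sets of parameters at which the method converges finitely from every point are exactly the effectively coanalytic ($\Pi^1_1$) subsets of $[0,1]$ (Theorem~\ref{all}). Consequently, in a suitable fixed dimension, this property is $\Pi^1_1$-complete for rational data and is not Borel for real data (Corollary~\ref{cor}).
\item[(3)] For rational data, with the dimension as part of the input, it is undecidable whether the number of steps is bounded over all starting points. Among the pairs for which it is bounded, no computable function of the size of the data bounds it (Theorem~\ref{bound}).
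\end{enumerate}
The conditions on the sets in \cite{BBS,BLM} describe semialgebraic sets of coefficients. By (2), no refinement or countable combination of conditions of this kind can characterize finite convergence. On the other hand, if one set is a polyhedron and the nearest pair is unique, then a simple characterization exists (Theorem~\ref{poly}).

It is well known that piecewise affine maps can simulate Turing machines \cite{KCG,SieSon}, and that their global properties are undecidable \cite{BBKT}. In optimization, PSPACE-hardness has been proved for predicting the simplex method \cite{FeaSav} and online gradient descent, where the objective changes at each step \cite{CRW}. Our difficulty is that only two fixed convex projections are available. They are nonexpansive, and all their orbits tend to the same pair of points. We therefore store the state of a computation in the \emph{direction} from which the iterates approach their limit. Theorem~\ref{sim} shows that these directions can follow, without any error, the iteration of $\xi\mapsto\max\{q(\xi),0\}$ for an arbitrary homogeneous quadratic map $q$. The construction works for every positive gap between the sets.

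Section~\ref{aux} collects the tools from computability theory and translates programs into quadratic maps. In Section~\ref{main} we build the two sets and prove the main results. Section~\ref{special} treats the case where one set is a polyhedron.

\section{Preliminaries and auxiliary results}\label{aux}

We write $\N=\{0,1,\ldots\}$, $\one$ for the vector of ones, and $\xi_+$ for the componentwise positive part of $\xi$. The Jacobian of a map $F$ is $F'$. An \emph{ellipsoid} is a set $\{z:g(z)\le0\}$, where $g$ is a quadratic polynomial with positive definite Hessian.

\begin{definition}
An \emph{ellipsoidal pair} consists of two nonempty disjoint sets $A,B\subset\R^N$, each given as an intersection of finitely many ellipsoids. Its \emph{data} are the coefficients of the defining polynomials. The pair is \emph{rational} if its data are rational. A \emph{rational family} is a family $(A_\al,B_\al)$, $\al\in[0,1]$, of ellipsoidal pairs in which each coefficient has the form $r+r'\al$ with $r,r'$ rational.
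\end{definition}

A set $S\subset[0,1]$ is $\Sigma^1_1$ (effectively analytic) if there is a computable sequence of open intervals $J_i$ with rational endpoints, and of finite sequences $\tau_i$ of natural numbers, such that
\begin{equation}\label{sigma}
\al\in S\iff \exists f\in\N^\N\ \ \forall i:\quad \al\notin J_i\ \text{ or }\ f\text{ does not begin with }\tau_i .
\end{equation}
A set $\Lambda\subset[0,1]$ is $\Pi^1_1$ if $[0,1]\setminus\Lambda$ is $\Sigma^1_1$. The same classes are defined for subsets of $\N$ and of $\R^n$; see \cite[Chapter 3]{Mos}. Completeness refers to computable many-one reductions. We use the following known facts.

\begin{enumerate}
\item[(F1)] If $A,B\subset\R^N$ are closed and convex and $d(A,B)$ is attained, then $z_{2k}\to a\in A$ and $z_{2k+1}\to b\in B$ with $\norm{a-b}=d(A,B)$ \cite[Theorem 4.8]{BauBor94}.
\item[(F2)] Every first-order formula over the ordered field $\R$ can be effectively converted into a quantifier-free one. Hence it defines a semialgebraic set, and first-order sentences with rational coefficients are decidable \cite{Tar}.
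\item[(F3)] Every recursively enumerable set $E\subset\N^k$ has the form $\{t:\exists w\in\N^l,\ \pi(t,w)=0\}$ for a polynomial $\pi$ with integer coefficients. This is the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}.
\item[(F4)] The class $\Sigma^1_1$ contains the arithmetical sets. It is closed under finite unions and intersections, computable substitutions, quantifiers over $\N$, and existential quantifiers over $\R$ \cite[Section 3E]{Mos}. There is a $\Pi^1_1$-complete subset of $\N$ \cite[Chapter 16]{Rog}. There is also a $\Pi^1_1$ subset of $[0,1]$ that is not Borel, namely the set of well-founded trees on $\N$, coded in the Cantor set \cite[Theorem 27.1]{Kec}.
\end{enumerate}

We next fix a model of computation. An \emph{expression} is a function on $\R^n$ built by sums, products and positive parts from the coordinates, rational constants and, possibly, one further constant $\al\in[0,1]$. Minima and absolute values of expressions are again expressions.

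\begin{definition}
A \emph{loop} is a program of the form
\[
\textbf{while }\ D(s)>0\ \textbf{ do }\ s:=F(s)/D(s),
\]
with input $s\in\R^n$, where $D$ and the components of $F:\R^n\to\R^n$ are expressions.
\end{definition}

We will describe loops by finitely many rules ``if $g_i(s)>0$, then $s:=F_i(s)$'', where at most one \emph{guard} $g_i$ is positive at each point and the program halts if none is. This is the loop with $D=\sum_i(g_i)_+$ and $F=\sum_i(g_i)_+F_i$.

A \emph{quadratic map} is a map whose components are homogeneous quadratic forms. With a quadratic map $q:\R^m\to\R^m$ we associate
\[
T:\R^m_+\to\R^m_+,\qquad T(\xi):=q(\xi)_+ .
\]
A vector $\xi\in\R^m_+$ is \emph{mortal} if $T^k(\xi)=0$ for some $k$. The map $T$ is \emph{nilpotent} if one $k$ works for all $\xi\in\R^m_+$. Since $T(t\xi)=t^2T(\xi)$ for $t>0$, positive scaling does not affect mortality.

\begin{lemma}\label{compile}
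From a loop one can compute a quadratic map $q:\R^m\to\R^m$, with coefficients of the form $r+r'\al$ ($r,r'$ rational, and $r'=0$ if $\al$ is not used), such that:
\begin{enumerate}
\item the loop halts on $s$ if and only if $(1,s_+,(-s)_+,0,\ldots,0)$ is mortal;
\item the loop halts on every $s\in\R^n$ if and only if every $\xi\in\R^m_+$ is mortal;
\item the running time of the loop is bounded on $\R^n$ if and only if $T$ is nilpotent.
\end{enumerate}
\end{lemma}

\begin{proof}
By performing one operation at a time and copying earlier results, write the map
\[
s\mapsto\big((D(s)_+)^2,\ D(s)_+F(s)\big)
\]
as $G_L\circ\cdots\circ G_1$, where $G_l:\R^{n_{l-1}}\to\R^{n_l}$, $n_0=n$, $n_L=n+1$, and $G_1$ is the identity. Each component of each $G_l$ is $p$ or $p_+$, where $p$ is either a rational polynomial of degree at most two or the constant $\al$.

Let $\R^m$ be the product of the \emph{layers} $\R\times\R^{n_l}\times\R^{n_l}$, $l=0,\ldots,L$. We say that a nonnegative vector $(\sigma,u,v)$ of a layer with $\sigma>0$ \emph{represents} $(u-v)/\sigma$. For $p$ as above, $\hat p:=\sigma^2p((u-v)/\sigma)$ is a quadratic form in $(\sigma,u,v)$.

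For $l=1,\ldots,L$, define a quadratic map from layer $l-1$ to layer $l$ by $q_l(\sigma,u,v):=(\sigma^2,\tilde u,\tilde v)$. Here $(\tilde u_i,\tilde v_i)=(\hat p,-\hat p)$ if the $i$th component of $G_l$ is $p$, and $(\tilde u_i,\tilde v_i)=(\hat p,0)$ if it is $p_+$. Then $(q_l)_+$ takes a representative of $t$ to a representative of $G_l(t)$. Define a quadratic map from layer $L$ to layer $0$ by
\[
q_0(\sigma,u,v):=\sigma\cdot(w_0,w,-w),\quad\text{where } (w_0,w):=u-v\in\R\times\R^n .
\]
Together, $q_0,\ldots,q_L$ form a quadratic map $q:\R^m\to\R^m$. The map $T$ moves the vector in each layer cyclically to the next layer, independently of the other layers.

Follow a nonnegative vector from layer $0$. If it represents $s$, then after $L+1$ applications of $T$ it represents $F(s)/D(s)$ when $D(s)>0$, and it is zero when $D(s)\le0$. This proves (i). If it has $\sigma=0$, then $q_1$ sends it to zero, because $G_1$ is the identity.

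Now take any $\xi\in\R^m_+$. Each of its $L+1$ parts reaches layer $0$ within $L$ applications of $T$. It then either vanishes or follows a run of the loop, at the rate of one round per $L+1$ applications. Together with (i), this proves (ii) and (iii).
\end{proof}

Termination of programs that may guess arbitrary natural numbers is known to be $\Pi^1_1$-complete; see Apt and Plotkin \cite{AptPlo}. The next two results adapt this idea to loops, which will read their guesses from the digits of a real input.

\begin{lemma}\label{normal}
Let $S\subset[0,1]$ be $\Sigma^1_1$. There are $r\ge1$ and a polynomial $\Gamma$ with integer coefficients such that a number $\al\in[0,1]$ belongs to $S$ if and only if some sequence $n^0,n^1,\ldots\in\N^r$ satisfies
\begin{equation}\label{chain}
\Gamma(\al,n^l,n^{l+1})>0\quad\text{for all } l\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Take $J_i,\tau_i$ as in \eqref{sigma}, and code finite sequences computably by natural numbers. Let $E$ be the set of $(t,t',j,k)\in\N^4$ such that:
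\begin{itemize}
\item $k\ge1$, $t$ codes a sequence $\tau$ of length $k$, and $t'$ codes an extension of $\tau$ by one term;
\item there is no $i\le k$ for which $\tau$ begins with $\tau_i$ and $\left(\frac{j-1}{k},\frac{j+1}{k}\right)\subset J_i$.
\end{itemize}
The set $E$ is decidable. Let $\pi(t,t',j,k,w)$ be a polynomial for $E$ as in (F3). For tuples $n=(t,j,k,w)$ and $n'=(t',j',k',w')$, put
\[
\Gamma(\al,n,n'):=1-\pi(t,t',j,k,w)^2-(k\al-j)^2 .
\]
For tuples of natural numbers, $\Gamma>0$ means that $\pi=0$ and $\abs{k\al-j}<1$.

Let $\al\in S$, with witness $f$ in \eqref{sigma}. For $k=1,2,\ldots$, let $t$ and $t'$ code the first $k$ and $k+1$ terms of $f$, and let $j=\lfloor k\al\rfloor$. Then $(t,t',j,k)\in E$. Choosing $w$ with $\pi=0$ for each $k$ gives \eqref{chain}.

Conversely, if \eqref{chain} holds, then the coded sequences are longer and longer initial segments of some $f\in\N^\N$. Suppose that $\al\in J_i$ and $f$ begins with $\tau_i$. The intervals $\left(\frac{j-1}{k},\frac{j+1}{k}\right)$ contain $\al$, so they lie in $J_i$ for large $k$. This contradicts the definition of $E$. Hence $\al\in S$.
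\end{proof}

\begin{proposition}\label{guess}
For every $\Pi^1_1$ set $\Lambda\subset[0,1]$, there is a loop using the constant $\al\in[0,1]$ that halts on all real inputs if and only if $\al\in\Lambda$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{normal} to $S=[0,1]\setminus\Lambda$. The loop has state $s=(x,c,e,w)\in\R^3\times\R^{2r}$ and three rules:
\[
\begin{array}{lll}
1. & \text{if }\min\{x,\ 1-3x,\ r-\tfrac12-e\}>0, & \text{then } s:=(3x,\ c+1,\ e,\ w);\\[2pt]
2. & \text{if }\min\{3x-1,\ r-\tfrac12-e\}>0, & \text{then } s:=(3x-1,\ 0,\ e+1,\ (w_2,\ldots,w_{2r},c));\\[2pt]
3. & \text{if }\min\{e-r+\tfrac12,\ \Gamma(\al,w)\}>0, & \text{then } s:=(x,\ c,\ 0,\ w).
\end{array}
\]
At most one guard is positive at each point.

Consider an infinite run from any real input. Rule 1 triples a positive $x$ and requires $x<1/3$, so it cannot be repeated forever. Rule 2 increases $e$ by one and requires $e<r-1/2$. Therefore rule 3 is used infinitely often, and rule 2 is used exactly $r$ times between consecutive uses of rule 3. After the first use of rule 2, we have $c\in\N$. Thus, from some use of rule 3 onwards, $w\in\N^{2r}$, and the second half of $w$ at one use is the first half at the next. This gives \eqref{chain}, so $\al\in S$.

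Conversely, let \eqref{chain} hold, and list the entries of $n^2,n^3,\ldots$ in order as $m_1,m_2,\ldots$. Let $x$ have the ternary digits $0^{m_1}1\,0^{m_2}1\cdots$, where $0^m$ denotes $m$ zeros. Every tail of this expansion lies in $(0,1/2]$. Hence $0<3x<1$ when the current digit is $0$, and $3x>1$ when it is $1$. The run from $(x,0,r,(n^0,n^1))$ therefore shifts $m_1,m_2,\ldots$ into $w$, passes every test in rule 3, and never halts.
\end{proof}

\section{Undecidability results}\label{main}

Fix a quadratic map $q:\R^m\to\R^m$ and a gap $d>0$. We construct an ellipsoidal pair at distance $d$ whose alternating projections iterate $T$.

Choose $\gamma>0$ such that $\norm{q(\xi)}\le\gamma\norm{\xi}^2$ for all $\xi$. We use four \emph{blocks} $\xi_0,\xi_1,\xi_2,\xi_3\in\R^m$, with indices read modulo $4$, and we write $x=(\xi_0,\xi_2)$ and $y=(\xi_1,\xi_3)$. Define a quadratic map $Q:\R^{2m}\to\R^{2m}$ by
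\[
Q(\xi,\eta):=\big(q(\xi)-\gamma\norm{\eta}^2\one,\ \ q(\eta)-\gamma\norm{\xi}^2\one\big),
\]
and let $\widetilde Q$ be $Q$ with the two halves of its value exchanged.

Write $Q(x)=Mt(x)$, where $M$ is a matrix and $t(x):=x\otimes x$ lists the products of all ordered pairs of coordinates of $x$. Let $c$ be the Frobenius norm of $M$. Let $R:\R^{2m}\to\R^\ell$ be the quadratic map with components $M_{ij}t_k(x)-M_{ik}t_j(x)$, for all $i$ and all $j<k$. Since $\norm{t(x)}=\norm{x}^2$, Lagrange's identity applied to each row of $M$ gives
\begin{equation}\label{lagrange}
\norm{Q(x)}^2+\norm{R(x)}^2=c^2\norm{x}^4 .
\end{equation}
In particular, every component of $Q$ and $R$ is a quadratic form whose symmetric matrix has operator norm at most $c$. Taking $x=(0,\eta)$ also shows that $\gamma\le c$.

Let $N:=4m+2\ell+1$. Write points of $\R^N$ as $z=(p,h)$, where $h\in\R$ and $p=(x,y,u,w)\in\R^{2m}\times\R^{2m}\times\R^\ell\times\R^\ell$. Consider two finite collections of functions of $p$, in which $i$ ranges over all relevant components:
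\begin{align*}
\Phi_A&:=\{0,\ -x_i,\ \pm(y-Q(x))_i,\ \pm(u-R(x))_i,\ \pm w_i\},\\
\Phi_B&:=\{0,\ -y_i,\ \pm(x-\widetilde Q(y))_i,\ \pm u_i,\ \pm(w-R(y))_i\}.
\end{align*}
Choose $\eps\in(0,1)$ with $\eps c<1$, and define
\begin{equation}\label{sets}
\begin{aligned}
A&:=\{(p,h):\ \norm{p}^2+(h+1)^2+\eps\varphi(p)\le1\ \text{ for all }\varphi\in\Phi_A\},\\
B&:=\{(p,h):\ \norm{p}^2+(h-1-d)^2+\eps\varphi(p)\le1\ \text{ for all }\varphi\in\Phi_B\}.
\end{aligned}
\end{equation}
Because $\eps c<1$, each inequality defines an ellipsoid. The choice $\varphi=0$ places $A$ and $B$ inside two unit balls at distance $d$. The nearest points $a:=(0,0)$ and $b:=(0,d)$ of these balls belong to $A$ and $B$. Hence $(A,B)$ is an ellipsoidal pair with unique nearest pair $(a,b)$. The centre of each ball satisfies the corresponding inequalities strictly, so Slater's condition holds.

For fixed $\gamma$, $\eps$ and $d$, the data depend affinely on the coefficients of $q$. If $q$ and $d$ are rational, then rational $\gamma$ and $\eps$ can be computed, and the pair is rational.

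Next, put
\[
X(x):=(x,\ Q(x),\ R(x),\ 0),\qquad Y(y):=(\widetilde Q(y),\ y,\ 0,\ R(y)).
\]
All functions in $\Phi_A$ are nonpositive at $p$ exactly when $p=X(x)$ with $x\ge0$, and similarly for $\Phi_B$ and $Y$. By \eqref{lagrange} and the definition of $Q$,
\begin{gather}
\norm{X(x)}^2=\norm{x}^2+c^2\norm{x}^4,\qquad \norm{Y(y)}^2=\norm{y}^2+c^2\norm{y}^4,\label{radial}\\
\ang{X(x),Y(y)}=\sum_{j=0}^3\ang{\xi_j,\ q(\xi_{j-1})-\gamma\norm{\xi_{j+1}}^2\one}.\label{pairing}
\end{gather}
Finally, let
\[
\de:=\frac{\eps\min\{d,1\}}{9N}.
\]
Then $2\gamma\de\le 2c\de<1$.

\begin{definition}
A point $z=(p,h)\in A$ is \emph{near} if $\norm{z-a}\le\de$. It is \emph{aligned} if it is near and $p=X(x)$ with $x\ge0$. It is \emph{pure} if, in addition, at least one of the two blocks of $x$ is zero. The other block is then called the \emph{content} of $z$. For points of $B$, the same terms are defined using $b$ and $Y$.
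\end{definition}

For $z\in A\cup B$, let $z^+$ denote the projection of $z$ onto the other set. The first lemma is an exact penalty argument (compare \cite{HanMan}) in which the gap acts as the penalty parameter.

\begin{lemma}\label{align}
If $z=(p,h)$ is near, then $z^+$ is aligned. Moreover, if $z\in A$ and $z^+=(Y(y),h^+)$, then there are $\kappa\ge1$ and $\nu\in\R^{2m}_+$ such that
\begin{equation}\label{station}
Y'(y)^{T}p=\kappa y-\nu,\qquad \ang{\nu,y}=0 .
\end{equation}
If $z\in B$ and $z^+=(X(x),h^+)$, then the same holds with $X$ and $x$ in place of $Y$ and $y$.
\end{lemma}

\begin{proof}
Let $z\in A$ and write $z^+=(p^+,h^+)$. Since $P_B$ is nonexpansive and $P_B(a)=b$, the point $z^+$ is near. In particular, $\norm{p}\le\de$ and $\norm{p^+}\le\de$.

By Slater's condition, there are multipliers $\mu_\varphi\ge0$, $\varphi\in\Phi_B$, which vanish for inactive constraints, such that
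\begin{align}
p-p^+&=2\mu p^++\eps\sum_\varphi\mu_\varphi\nabla\varphi(p^+),\label{kkt1}\\
h^+-h&=2\mu(1+d-h^+),\label{kkt2}
\end{align}
where $\mu:=\sum_\varphi\mu_\varphi$. Since $h\le0$ and $h^+\ge d$, equation \eqref{kkt2} gives $2\mu\ge d$.

Every active constraint has $\varphi(p^+)=\bar\varphi$, where $\bar\varphi:=\max_{\varphi\in\Phi_B}\varphi(p^+)\ge0$. Suppose that $\bar\varphi>0$. Then the zero function is inactive, and $\varphi$ and $-\varphi$ are never both active. So the linear parts of the active functions are, up to sign, distinct coordinates of $p$. Any convex combination of the gradients of these linear parts has norm at least $1/\sqrt N\ge1/N$. The quadratic parts have gradients of norm at most $2c\de$ at $p^+$. Dividing \eqref{kkt1} by $\mu$ therefore yields
\[
\frac{\eps}{N}\le\frac{\norm{p-p^+}}{\mu}+2\norm{p^+}+2\eps c\de\le\frac{4\de}{d}+4\de\le\frac{8\eps}{9N},
\]
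which is false. Hence $\bar\varphi=0$, that is, $p^+=Y(y)$ with $y\ge0$.

For each $\varphi\in\Phi_B$ other than the functions $-y_i$, the composition $\varphi\circ Y$ vanishes identically on $\R^{2m}$. Multiplying \eqref{kkt1} by $Y'(y)^T$ thus gives
\[
Y'(y)^Tp=(1+2\mu)\,Y'(y)^TY(y)-\nu ,
\]
where $\nu_i$ is $\eps$ times the multiplier of $-y_i$. If $\nu_i>0$, then $-y_i=\bar\varphi=0$. Differentiating \eqref{radial} gives $Y'(y)^TY(y)=(1+2c^2\norm{y}^2)y$, and \eqref{station} follows.

For $z\in B$, equation \eqref{kkt2} becomes $h-h^+=2\mu(1+h^+)$ with $h\ge d$ and $h^+\le0$. Again $2\mu\ge d$, and the rest of the argument is unchanged.
\end{proof}

\begin{lemma}\label{step}
If $z$ is aligned, then $z^+$ is pure. If $z$ is pure with content $\xi$, then the content of $z^+$ is $\lambda T(\xi)$ for some $\lambda\in(0,1]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{align}, both $z$ and $z^+$ are aligned. One of them supplies the blocks $\xi_0,\xi_2$ and the other supplies $\xi_1,\xi_3$. All four blocks are nonnegative and have norm at most $\de$.

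Let $\xi_j$ be a block of $z^+$, so that $\xi_{j-1}$ and $\xi_{j+1}$ are the blocks of $z$. The corresponding part of the left-hand side of \eqref{station} is the gradient of \eqref{pairing} with respect to $\xi_j$, namely
\[
q(\xi_{j-1})-\gamma\norm{\xi_{j+1}}^2\one+q'(\xi_j)^T\xi_{j+1}-2\gamma\ang{\one,\xi_{j-1}}\xi_j .
\]
Put $\kappa_j:=\kappa+2\gamma\ang{\one,\xi_{j-1}}\ge1$, and let $\nu^j$ be the corresponding part of $\nu$. Then
\begin{equation}\label{block}
\kappa_j\xi_j-\nu^j=q(\xi_{j-1})-\gamma\norm{\xi_{j+1}}^2\one+q'(\xi_j)^T\xi_{j+1},\qquad \nu^j\ge0,\quad\ang{\nu^j,\xi_j}=0 .
\end{equation}
We claim that
\begin{equation}\label{inhibit}
\norm{\xi_{j-1}}\le\norm{\xi_{j+1}}\quad\Longrightarrow\quad\xi_j=0 .
\end{equation}
Indeed, in this case $q(\xi_{j-1})-\gamma\norm{\xi_{j+1}}^2\one\le0$. Taking the inner product of \eqref{block} with $\xi_j\ge0$ and using $q'(\xi_j)\xi_j=2q(\xi_j)$, we obtain
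\[
\norm{\xi_j}^2\le2\ang{q(\xi_j),\xi_{j+1}}\le2\gamma\de\norm{\xi_j}^2 .
\]
Since $2\gamma\de<1$, this proves \eqref{inhibit}.

Replacing $j$ by $j+2$ exchanges $\xi_{j-1}$ and $\xi_{j+1}$. So \eqref{inhibit} applies to at least one block of $z^+$, and $z^+$ is pure.

If $z$ is pure, choose $j$ so that $\xi_{j-1}=\xi$ and $\xi_{j+1}=0$. Then $\xi_{j+2}=0$ by \eqref{inhibit}, and \eqref{block} reduces to $\kappa_j\xi_j-\nu^j=q(\xi)$. The vectors $\xi_j$ and $\nu^j$ are nonnegative and orthogonal, so $\kappa_j\xi_j=q(\xi)_+=T(\xi)$.
\end{proof}

For $\xi\in\R^m_+$ with $\norm{\xi}\le\de/2$, define
\[
z(\xi):=(p,-\norm{p}^2),\qquad\text{where } p:=X(\xi,0).
\]
By \eqref{radial}, $\norm{p}^2\le\de^2/2$, and so $\norm{z(\xi)}\le\de$. Also $\norm{p}^2+(1-\norm{p}^2)^2\le1$, and so $z(\xi)\in A$. Thus $z(\xi)$ is pure with content $\xi$. It is rational when $\xi$, $q$ and $\gamma$ are.

\begin{theorem}[Simulation]\label{sim}
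Consider a quadratic map $q:\R^m\to\R^m$, a number $d>0$, and the sets $A,B$ defined by \eqref{sets}.
\begin{enumerate}
\item For $\xi\in\R^m_+$ with $\norm{\xi}\le\de/2$, the alternating projections from $z(\xi)$ converge finitely if and only if $\xi$ is mortal.
\item They converge finitely from every $z_0\in A$ if and only if every $\xi\in\R^m_+$ is mortal.
\item The number of steps is bounded over $z_0\in A$ if and only if $T$ is nilpotent.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $z_k$ is pure with content $\xi$. By Lemma~\ref{step} and homogeneity, each $z_{k+l}$ is pure, and its content is a positive multiple of $T^l(\xi)$. If this content is zero, then $z_{k+l}$ lies on the axis $p=0$, so the next iterate is $a$ or $b$ and the distance is attained. Conversely, if $\norm{z_{k+l+1}-z_{k+l}}=d$, then $z_{k+l}\in\{a,b\}$ and its content is zero. This proves (i). After scaling $\xi$, it also proves the ``only if'' parts of (ii) and (iii).

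The functions $z_0\mapsto\norm{z_{2k}-a}$ are continuous on the compact set $A$. They decrease in $k$ by nonexpansiveness, and they tend to zero by (F1). By Dini's theorem, there is one $k_0$ such that $z_{k_0}$ is near for all $z_0\in A$. Then $z_{k_0+1}$ is aligned and $z_{k_0+2}$ is pure, by Lemmas~\ref{align} and~\ref{step}. The first paragraph now gives the ``if'' parts.
\end{proof}

\begin{example}\label{late}
Let $m=2$ and $q(s,t)=(st,\ t^2-st)$. Then $T(1,n)=n\,(1,n-1)$ for $n\ge1$, and $T(1,0)=0$. So $(1,n)$ vanishes after exactly $n+1$ applications of $T$. By scaling, every neighbourhood of $a$ contains points from which convergence is finite but takes arbitrarily many steps. Since $T(0,1)=(0,1)$, every neighbourhood also contains points from which convergence is not finite. In contrast, the local condition in \cite{BLM} gives convergence in one step near $a$.
\end{example}

We now combine Theorem~\ref{sim} with Section~\ref{aux}. For the upper bounds we use the following consequence of (F2). For each $k$, the relation
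\begin{equation}\label{Hk}
\norm{z_{k+1}-z_k}=d(A,B)
\end{equation}
is a first-order formula in the data and $z_0$. It therefore defines a semialgebraic set whose description can be computed from $k$.

\begin{theorem}[One starting point]\label{one}
There is a rational ellipsoidal pair $(A,B)$ such that the set of rational $z_0\in A$ from which the alternating projections converge finitely is a complete recursively enumerable set. In particular, this set is undecidable.
\end{theorem}

\begin{proof}
Take a counter machine whose set of halting inputs is a complete recursively enumerable set \cite{Min}. Its state consists of an instruction number $e$ and counters $c_1,\ldots,c_r$. We turn it into a loop as follows. If instruction $i$ increments a counter, it becomes one rule with guard $\frac12-\abs{e-i}$. If it tests $c_j$ for zero and decrements it otherwise, it becomes two rules, with guards
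\[
\min\{\tfrac12-\abs{e-i},\ \tfrac12-c_j\}\quad\text{and}\quad\min\{\tfrac12-\abs{e-i},\ c_j-\tfrac12\}.
\]
All updates are affine, and the halting instruction has no rule. On states of the machine, this loop reproduces the computation.

Let $q$ be given by Lemma~\ref{compile}, and let $(A,B)$ be the rational pair \eqref{sets} with $d=1$. Given an initial state $s$, multiply $(1,s_+,(-s)_+,0,\ldots,0)$ by a positive rational to obtain $\xi$ with $\norm{\xi}\le\de/2$. By Lemma~\ref{compile}(i) and Theorem~\ref{sim}(i), the machine halts if and only if the method converges finitely from the rational point $z(\xi)$.

Finally, the set in the statement is recursively enumerable, because \eqref{Hk} is decidable for each $k$.
\end{proof}

\begin{theorem}[Every starting point]\label{all}
For a set $\Lambda\subset[0,1]$, the following are equivalent:
\begin{enumerate}
\item $\Lambda$ is $\Pi^1_1$;
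\item there is a rational family $(A_\al,B_\al)$ such that the alternating projections for $A_\al$ and $B_\al$ converge finitely from every $z_0\in A_\al$ if and only if $\al\in\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Proposition~\ref{guess} and Lemma~\ref{compile}(ii) give quadratic maps $q_\al$, with coefficients of the form $r+r'\al$, for which every vector is mortal exactly when $\al\in\Lambda$. These coefficients are bounded on $[0,1]$, so one rational choice of $\gamma$ and $\eps$ is admissible for all $\al$. For any rational $d>0$, the sets \eqref{sets} then form a rational family, and Theorem~\ref{sim}(ii) gives (ii).

Assume (ii). A number $\al\in[0,1]$ lies outside $\Lambda$ if and only if there is $z_0\in A_\al$ such that \eqref{Hk} fails for all $k$. This is an existential quantifier over $\R^N$ applied to an arithmetical relation. By (F4), $[0,1]\setminus\Lambda$ is $\Sigma^1_1$.
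\end{proof}

\begin{corollary}\label{cor}
Each of the following holds in some fixed dimension and for some fixed number of ellipsoids.
\begin{enumerate}
\item Deciding whether the alternating projections for a rational ellipsoidal pair converge finitely from every starting point is $\Pi^1_1$-complete.
\item The set of real data of ellipsoidal pairs for which they converge finitely from every starting point is not a Borel set.
\end{enumerate}
\end{corollary}

\begin{proof}
Whether rational data define an ellipsoidal pair is decidable by (F2). Hence the problem in (i) is $\Pi^1_1$, by the second part of the preceding proof. For hardness, take a $\Pi^1_1$-complete set $W\subset\N$ and apply Theorem~\ref{all} to $\Lambda=\{1/(e+1):e\in W\}$. The map $e\mapsto(A_{1/(e+1)},B_{1/(e+1)})$ is the required reduction.

For (ii), apply Theorem~\ref{all} to a $\Pi^1_1$ set $\Lambda$ that is not Borel. Then $\Lambda$ is the preimage of the set in (ii) under a continuous map on $[0,1]$.
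\end{proof}

The next theorem concerns estimates for the number of steps. Here the dimension is part of the input.

\begin{theorem}[Number of steps]\label{bound}
It is undecidable whether, for a given rational ellipsoidal pair, the number of steps is bounded over all starting points. Moreover, no computable function $\beta:\N\to\N$ has the following property: whenever the number of steps is bounded and the data have bit size $n$, the number of steps is at most $\beta(n)$.
\end{theorem}

\begin{proof}
For a rational square matrix $C$, let $G(s)$ be the vector $Cs$ with each component truncated to $[-1,1]$. Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT} proved that it is undecidable, given $C$, whether some iterate of $G$ vanishes identically. This happens exactly when the loop ``if $\norm{s}^2>0$, then $s:=G(s)$'' has bounded running time. The first assertion now follows from Lemma~\ref{compile}(iii) and Theorem~\ref{sim}(iii).

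If $\beta$ existed, then the number of steps would be bounded exactly when \eqref{Hk} holds with $k=\beta(n)$ for all $z_0\in A$. This is decidable by (F2), contradicting the first assertion.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Distances, projections, tangent cones and normal cones of ellipsoidal pairs are first-order definable from the data. By (F2), Conditions 1, 1$'$ and 2 of \cite{BLM} and the error bounds on the sets in \cite{BBS} therefore define semialgebraic sets of data. Corollary~\ref{cor}(ii) excludes every characterization built from first-order conditions by negations, countable conjunctions and countable disjunctions.
\item Moving the sets apart does not help. Changing $d$ only translates $B$ along $b-a$, and parts (ii) and (iii) of Theorem~\ref{sim} hold for every $d>0$. For all $d\ge1$, part (i) holds with the same starting points. For intersecting sets, on the other hand, finite convergence is decidable by (F2) and the result of \cite{LTT} recalled in Section~\ref{intro}.
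\item The sets \eqref{sets} tend to unit balls as $\eps\to0$. For fixed $m$ and $\eps$, their normal cones at $a$ and $b$ do not depend on $q$. By Lemma~\ref{step}, the contents tend to zero at least quadratically. Our results thus concern exact termination, and they do not indicate any difficulty in approximating $(a,b)$.
\end{enumerate}
\end{remark}

\section{Special case: Polyhedron and closed convex set}\label{special}

Both sets in \eqref{sets} are curved. We now show that this is unavoidable when the nearest pair is unique.

In this section, $A\subset\R^N$ is a polyhedron, $B\subset\R^N$ is closed and convex, and $d(A,B)>0$ is attained at exactly one pair $(a,b)$. Translate the sets so that $a=0$. Let $C$ be the cone generated by $A$, and put
\[
K:=\{x\in C:\ang{b,x}=0\},\qquad V:=\{x: P_B(x)=b\}.
\]
Since $P_A(b)=0$ and $P_B(0)=b$, we have $\ang{b,x}\le0$ for $x\in C$ and $\ang{b,y}\ge0$ for $y\in B-b$. Moreover,
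\begin{equation}\label{V}
x\in V\iff\ang{x,y}\le\ang{b,y}\quad\text{for all }y\in B-b .
\end{equation}
The next proposition rules out the late termination seen in Example~\ref{late}.

\begin{proposition}\label{dich}
There is $\rho>0$ such that:
\begin{enumerate}
\item $P_A(b+y)=P_K(y)$ whenever $\norm{y}\le\rho$;
\item if $x\in K\setminus V$ and $\norm{x}\le\rho$, then $x':=P_A(P_B(x))$ satisfies $x'\in K\setminus V$ and $\norm{x'}\le\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
The cone $C$ is generated by finitely many unit vectors $g_i$. Choose $\rho>0$ so that $A$ contains every point of $C$ of norm at most $\rho$, and so that $\rho\le-\ang{b,g_i}$ for every $g_i\notin K$.

Let $\norm{y}\le\rho$ and $x:=P_K(y)$. Then $\norm{x}\le\rho$, $\norm{y-x}\le\rho$ and $\ang{b+y-x,x}=0$. We also have $\ang{b+y-x,g_i}\le0$ for all $i$. For $g_i\in K$ this holds because $y-x$ lies in the polar cone of $K$, and for $g_i\notin K$ it holds by the choice of $\rho$. Hence $x=P_C(b+y)$. Since $x\in A\subset C$, this proves (i).

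Now let $x\in K\setminus V$ with $\norm{x}\le\rho$, and put $y:=P_B(x)-b\ne0$. Then $\norm{y}\le\norm{x}$. By (i), $x'=P_K(y)\in K$ and $\norm{x'}\le\norm{x}$. The projection inequality $\ang{x-b-y,-y}\le0$, together with $\ang{x,y-x'}\le0$, gives
\begin{equation}\label{est}
\ang{b,y}+\norm{y}^2\le\ang{x,y}\le\norm{x}\norm{x'} .
\end{equation}
In particular, $x'\ne0$.

It remains to show that $x'\notin V$ when $\rho$ is small enough. Otherwise, there are $x_j\in K\setminus V$ with $x_j\to0$ and $x_j'\in V\setminus\{0\}$. Let $y_j:=P_B(x_j)-b$. After passing to a subsequence, all $x_j'$ lie in the relative interior of the same face of the polyhedral cone $K$, and $x_j'/\norm{x_j'}$ tends to a unit vector $e$. Each $y_j-x_j'$ is orthogonal to that face. Hence, by \eqref{V} and \eqref{est},
\[
\ang{x_i',x_j'}=\ang{x_i',y_j}\le\ang{b,y_j}\le\norm{x_j}\norm{x_j'}\quad\text{for all } i,j .
\]
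Dividing by $\norm{x_j'}$ and letting $j\to\infty$ gives $\ang{x_i',e}\le0$. Dividing by $\norm{x_i'}$ and letting $i\to\infty$ then gives $\norm{e}^2\le0$, a contradiction.
\end{proof}

\begin{theorem}\label{poly}
Consider a polyhedron $A$ and a closed convex set $B$ in $\R^N$ whose distance is positive and is attained only at the pair $(0,b)$. The alternating projections converge finitely from every $z_0\in A$ if and only if there is $\omega>0$ such that
\begin{equation}\label{eb}
\omega\norm{P_K(y)}\le\ang{b,y}\quad\text{for all }y\in B-b .
\end{equation}
\end{theorem}

\begin{proof}
Let $K_\omega:=\{x\in K:\norm{x}\le\omega\}$. The maximum of $\ang{x,y}$ over $x\in K_\omega$ is $\omega\norm{P_K(y)}$. By \eqref{V}, condition \eqref{eb} is therefore equivalent to $K_\omega\subset V$.

Suppose that $K_\omega\subset V$. By (F1) and Proposition~\ref{dich}(i), we have $z_{2k}\in K_\omega$ for large $k$. Then $z_{2k+1}=b$, and convergence is finite.

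Suppose that \eqref{eb} fails for every $\omega>0$. Then there is $z_0\in K_\rho\setminus V$, and $z_0\in A$ by Proposition~\ref{dich}(i). By Proposition~\ref{dich}(ii), no even iterate from $z_0$ lies in $V$. So no odd iterate equals $b$, and the distance is never attained.
\end{proof}

\begin{remark}
\begin{enumerate}
\item If $A$ is a half space, then $K=b^\perp$, and \eqref{eb} says that $b$ is a sharp minimizer of $\ang{b,\cdot}$ over $B$. In that case sufficiency is known; see \cite{BBS} and, for the proximal point method, \cite{Fer}.
\item If $A$ is a rational polyhedron and $B$ is semialgebraic with rational data, then \eqref{eb} is decidable by (F2). We do not know whether finite convergence from every point remains decidable for such sets when the nearest pair is not unique. We have also made no attempt to minimize the dimensions in Theorem~\ref{one} and Corollary~\ref{cor}.
\end{enumerate}
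\end{remark}

\end{document}
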